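# An Approximation Scheme for Stochastic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic regret of a Bayesian bandit policy is the expected number of times it plays an arm other than the best one. Guha and Munagala (2014) posed its minimization as a problem in approximation algorithms, and showed that Thompson Sampling is a 2-approximation for two arms and for Bernoulli point priors. Sellke and Valiant (2026) extended the factor 2 to all independent priors.

We reduce the approximation factor from 2 to $1+\delta$, for every $\delta>0$. The result holds for any number of independent arms, any horizon, and any explicitly given priors and observation processes. The running time is $f(\delta)$ times a fixed polynomial in the input size. The policy plays an optimistic posterior sample while the remaining optimum is small, and switches to a planner once an additive error is affordable. It uses both the horizon and the observation model. We show that without either of these, no factor below $e/(e-1)$ is possible.

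**Keywords:** Multi-armed bandits; Thompson Sampling; Approximation schemes

## 1. Introduction

Consider a choice between a known option and a new one. The new option is better with a small probability $p$, and $N$ trials are needed to find out. Over $T$ steps we can ignore it, at a cost of $pT$ expected mistakes, or test it at once, at a cost of about $N$. Thompson Sampling (Thompson, 1933) tries the new option at rate $p$. It therefore pays for both courses together, and makes about $2\min(pT,N)$ mistakes.

In this example a little planning removes the factor 2. With many arms, exact planning is a dynamic program of exponential size. *Is the factor 2 the price of efficiency?* We show that it is not, by combining two observations.

**Optimism suffices when the optimum is small.** If the optimal policy makes few mistakes, it rarely leaves the best arm unplayed. By independence, it then rarely ignores an arm that has a reasonable chance of a very high value. Playing such an arm wastes almost nothing.

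**Coarse planning suffices otherwise.** If the optimum is not small, an additive error is affordable. Up to such an error, only a bounded number of arms need individual attention, and the others matter only through a bounded number of sums.

### 1.1. Preliminaries and Definitions

**Problem 1 (Bayesian MAB, explicit form).** *There are $n$ independent arms and a horizon $T$. Each arm is a finite Markov chain with layers $0,\dots,T$ and rational transition probabilities. Each state in the last layer carries a finitely supported distribution, from which the hidden score $\theta_i$ of the arm is drawn. A play advances the chosen arm by one layer and reveals its new state. The input lists the chains.*

The states are the posterior states of the arm, and the score is typically its mean reward. Finitely supported point priors have this form with polynomially many states. So do finitely supported priors on Bernoulli rewards, or on any reward alphabet of bounded size. Finite support matters only for computation: the arguments also apply to continuous priors such as Beta priors, given an oracle for one-dimensional integrals and quantiles.

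We break ties by index, and so assume that different arms have disjoint sets of possible scores. Let $M=\max_i\theta_i$, and let $A$ be the arm attaining it. The path and score of each arm, called its *tape*, may be drawn in advance. Given any history, the arms remain independent. By convention, plays beyond the last layer reveal nothing.

We use three standard facts.

- A nonnegative martingale starting at $p$ reaches $x$ with probability at most $p/x$.
- If the union of independent events has probability $G$, their probabilities sum to at most $-\ln(1-G)$. At least two of them occur with probability at most $G^2$, as one sees by conditioning on the first that occurs.
- Suppose independent trials produce one typed item each with probabilities $h_1,h_2,\dots$, and nothing otherwise. Then the vector of counts by type is within total variation distance $\sum_jh_j^2$ of independent Poisson variables with the same means (Le Cam, 1960).

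#### 1.1.1. The Stochastic Optimization Problem

**Definition 1 (Stochastic regret).** *A play of an arm other than $A$ is a mistake. The stochastic regret of a policy is its expected number of mistakes. For a vector $s$ of arm states, $OPT[s,R]$ is the least stochastic regret over $R$ further plays. We write $OPT$ for its value at the start.*

Let $q_i(s)=\Pr[A=i\mid s]$ and $\varepsilon(s)=1-\max_iq_i(s)$. Always playing the most likely arm shows that $OPT[s,R]\le R\,\varepsilon(s)$.

### 1.2. Our Results and Techniques

Call an algorithm *efficient* if it runs in time $f(\delta)\,|\text{input}|^{O(1)}$, where $f$ is computable and the exponent is absolute.

**Theorem 2.** *For every $\delta>0$ there is an efficient randomized policy whose stochastic regret is at most $(1+\delta)\,OPT$ on every instance of Problem 1.*

Our $f$ grows extremely fast, so this is a result about approximability and not a practical replacement for Thompson Sampling. The policy also reads the horizon and the chains, which Thompson Sampling does not. Both are necessary, as we show in Appendix A.

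**Proposition 3.** *Even with two arms, no factor below $e/(e-1)$ is achieved by*

*(a) a policy that knows $T$ and sees the observations and the posterior laws of the scores, but is not given the chains; or*

*(b) a policy that knows the observation model but not $T$.*

#### 1.2.1. Analysis Roadmap

A *solver with error $E$* is an efficient algorithm that, given $(s,R)$, returns a number within $E$ of $OPT[s,R]$ and a policy with regret at most $OPT[s,R]+E$. The proof has three steps, each valid for all $\delta>0$.

1. Solvers with error $\delta R\,\varepsilon(s)$ imply Theorem 2 (Section 2).
2. Solvers with error $\delta R$ yield solvers with error $\delta R\,\varepsilon(s)$ (Section 3).
3. Solvers with error $\delta R$ exist (Section 4).

We assume $\delta\le1/10$ throughout, and absorb absolute constants by rescaling $\delta$.

### 1.3. Comparison with Earlier Work

Guha and Munagala (2014) introduced the objective, proved the factor 2 in their two cases, and conjectured it for all independent priors. Sellke and Valiant (2026) proved the conjecture, and theirs is the best published guarantee we know of. It needs only posterior samples and holds at all horizons simultaneously. Our Lemma 5 uses their device of storing one observation and replaying the optimal policy. Its use of the independence of unplayed arms is a form of their swapping argument. Optimistic versions of Thompson Sampling were studied by May et al. (2012), among others.

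For maximizing reward, Guha and Munagala (2013) obtain constant factors from single-arm relaxations in the style of Whittle (1988). Such guarantees do not transfer to stochastic regret, which can be a vanishing fraction of $T$.

Section 4 borrows bounded adaptivity, additive summaries and Poisson approximation from schemes for stochastic knapsack and probing (Bhalgat et al., 2011; Li and Yuan, 2013; Fu et al., 2018; Segev and Singla, 2021). The additional difficulty here is that an arm can be revisited many times and can become important gradually. The audits of Section 4.1 deal with this. Proposition 3 is the ski-rental bound of Karlin et al. (1994) in bandit form.

## 2. Dynamic Programming and Optimistic Sampling

Fix $(s,R)$. Let $\Delta_i\ge0$ be the regret of playing $i$ and then continuing optimally, minus $OPT[s,R]$.

**Definition 4 (Optimistic sample).** *Choose $y$ and an event $\mathcal T$ of posterior probability exactly $\delta$ with $\{M>y\}\subseteq\mathcal T\subseteq\{M\ge y\}$, using an auxiliary coin to split an atom. An optimistic sample plays arm $i$ with probability $u_i=\Pr[A=i\mid\mathcal T]$.*

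**Lemma 5.** *Let $c=1-\sum_iu_iq_i$ be the mistake probability of an optimistic sample. Then*
$$\sum_iu_i\Delta_i\le 2\delta c+\frac{OPT[s,R]}{\delta R}.$$

**Proof.** Let $O$ be the random set of arms played by a deterministic optimal policy. Play $i$, store the observation, and then follow that policy, using the stored observation when it first asks for $i$. If $i\in O$, we make the same plays in another order. Otherwise we replace its last play by $i$. Hence $\Delta_i\le\Pr[i\notin O,\ i\ne A]$.

Let $(I,M')$ have the law of $(A,M)$ given $\mathcal T$, independently of the tapes. If $I\neq A$ then $M\ne M'$, and $M>M'$ implies $\mathcal T$. Therefore
$$\sum_iu_i\Delta_i\le\Pr[\mathcal T,\ I\ne A]+\Pr[I\notin O,\ M<M'].$$
The first term equals $\delta(1-\|u\|_2^2)$. This is at most $2\delta c$, because $u\cdot q\le(\|u\|_2^2+1)/2$.

For the second term, we have $\Pr[I=i,M'=x]\le\Pr[\theta_i=x]/\delta$. The event $i\notin O$ is determined by the tapes of the other arms. So the term is at most
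$$\frac1\delta\sum_{i,x}\Pr[\theta_i=x]\,\Pr\Big[i\notin O,\ \max_{j\ne i}\theta_j<x\Big]=\frac{\Pr[A\notin O]}{\delta}.$$
When $A\notin O$, all $R$ plays are mistakes. Thus $\Pr[A\notin O]\le OPT[s,R]/R$. ∎

**Lemma 6.** *A solver with error $\delta^3R\,\varepsilon(s)$ yields an efficient policy with regret at most $OPT/(1-5\delta)$.*

**Proof.** Before each play, call the solver and write $\varepsilon=\varepsilon(s)$. If its estimate is at most $2\delta^2R\varepsilon$, play an optimistic sample. Otherwise follow the solver's policy to the end.

In the first case $OPT[s,R]\le3\delta^2R\varepsilon$. Since $c\ge\varepsilon$, Lemma 5 gives $\sum_iu_i\Delta_i\le5\delta c$. In the second case $OPT[s,R]\ge\delta^2R\varepsilon$. The solver's policy then exceeds the optimum by at most $\delta\,OPT[s,R]$, which is at most $\delta$ times its own regret.

Let $V$ be our total regret. Telescoping the dynamic program expresses $V-OPT$ as the expected sum of the $\Delta$'s of the optimistic plays, plus the expected excess of the final policy. Hence $V-OPT\le5\delta V$. ∎

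## 3. A Leader and Its Challengers: Scaling the Error by $\varepsilon$

Assume that solvers with error $\delta'R$ exist for all $\delta'>0$. Fix $(s,R)$, let $a$ maximize $q_a$, and call the other arms *challengers*. We may assume $\varepsilon=\Pr[A\ne a]>0$.

The leader can lose because its own score is low, or because a challenger has an unusually high score. The first cause can wait until the leader's observations point to it. The second splits into two-armed problems.

### 3.1. Separating the Two Causes

Let $G=\Pr[A\ne a\mid\theta_a]$, so that $\mathbb E G=\varepsilon$. Among the first $\lceil1/\delta\rceil$ terms of $\delta,\delta^4,\delta^7,\dots$, choose $g$ with
$$\mathbb E[G;\ \delta^3g\le G<g]\le\delta\varepsilon .$$
This is possible because the ranges are disjoint.

Let $\mathcal L=\{G\ge g\}$. Let $\sigma$ be the least $k<R$ such that $\mathcal L$ has probability at least $\delta$ given the first $k$ observations of $a$. Set $\sigma=R$ if there is no such $k$. Define
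$$Z=\mathcal L\cup\{\sigma<R\},\qquad E_b=Z^c\cap\{\theta_b>\theta_a\}\quad(b\ne a).$$
Then
$$\Pr[\mathcal L]\le\frac\varepsilon g,\qquad \Pr[\sigma<R]\le\frac{\varepsilon}{g\delta},\qquad \Pr[Z]\le\frac{2\varepsilon}{g\delta}.$$
Let $B$ be any event determined by the tape of $a$, with $\Pr[B]\le2\varepsilon/(g\delta^2)$. Since $-\ln(1-G)\le2G$ outside $\mathcal L$,
$$\sum_{b\ne a}\Pr[\theta_b>\theta_a,\ B\setminus\mathcal L]\le2\,\mathbb E[G;\,B\setminus \mathcal L]\le2\delta\varepsilon+2\delta^3g\Pr[B]\le6\delta\varepsilon.\tag{1}$$

The *pair problem* for $b$ has $R$ plays, restricted to $a$ and $b$. If these arms are played $N_a$ and $N_b$ times, the cost is $N_b\mathbf 1_{E_b^c}+N_a\mathbf 1_{E_b}$. Let $C_b$ be the least expected cost. A polynomial-size dynamic program computes $C_b$ and an optimal policy. Its state consists of the two arm states and a bit recording whether $\sigma$ has been reached.

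Let $V_\sigma$ be the optimal regret for $R-\sigma$ plays, starting after $\sigma$ observations of $a$ and none of the challengers. Our approximation to $OPT[s,R]$ is
$$\Gamma=\sum_{b\ne a}C_b+\mathbb E[\sigma;\ \mathcal L,\ A\ne a]+\mathbb E V_\sigma .$$

### 3.2. Comparing $\Gamma$ with the Optimum

**Lemma 7.** $\Gamma\le OPT[s,R]+14\delta R\varepsilon$.

**Proof.** Let $N_i$ be the play counts of an optimal policy. Split its regret as $m_Z+m_{Z^c}$, according to whether $Z$ occurs. A play of a challenger is a mistake unless $A\ne a$, so
$$\sum_{b\ne a}\mathbb E N_b\le2R\varepsilon.\tag{2}$$

*Mistakes on $Z$.* Set aside the first $\min(N_a,\sigma)$ plays of $a$. Given the first $\sigma$ observations of $a$, the first $R-\sigma$ remaining plays form a policy for the problem defining $V_\sigma$. There are such plays only on $\{\sigma<R\}\subseteq Z$. Hence
$$m_Z\ge\mathbb E[\min(N_a,\sigma);\ \mathcal L,\ A\ne a]+\mathbb EV_\sigma .$$
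The shortfall $(\sigma-N_a)^+$ is at most the number of challenger plays made before the $\sigma$-th play of $a$. At each such play, $\mathcal L$ has posterior probability below $\delta$. By (2), replacing $\min(N_a,\sigma)$ by $\sigma$ adds at most $2\delta R\varepsilon$.

*Mistakes on $Z^c$.* If $\Pr[\mathcal L]=1$, every $C_b$ is zero and we are done. Otherwise let $x$ be the least possible score of $a$ with $G<g$. Let $H_b$ be the event that all arms other than $a$ and $b$ have scores below $x$. It is independent of arms $a$ and $b$, and $\Pr[H_b]\ge1-\delta$. On $H_b\cap(Z^c\setminus E_b)$ the best arm is $a$, and on $H_b\cap E_b$ it is $b$. Therefore
$$m_{Z^c}\ge(1-\delta)\sum_{b\ne a}\mathbb E\big[N_b\mathbf 1_{Z^c\setminus E_b}+(R-N_b)\mathbf 1_{E_b}\,\big|\,H_b\big].\tag{3}$$

We now build a policy for the pair problem. Follow the optimal policy, simulating the other arms conditioned on $H_b$. Stop doing so if the posterior probability of $Z$ reaches $\delta$. Spend all unused plays on $a$.

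Let $Z'$ be the event that this posterior reaches $\delta$ somewhere along the tape of $a$. Then $\Pr[Z']\le2\varepsilon/(g\delta^2)$. The new policy plays $b$ some number $N_b'\le N_b$ of times, with equality outside $Z'$. Its cost therefore exceeds the $b$-th summand of (3) by at most
$$\mathbb E[N_b'\mathbf 1_Z]+R\Pr[E_b\cap Z'].$$
The first term is at most $\delta\,\mathbb E[N_b\mid H_b]\le2\delta\,\mathbb EN_b$. Summing over $b$, and using (1), (2) and $m_{Z^c}\le R\varepsilon$, we get
$$\sum_bC_b\le\frac{m_{Z^c}}{1-\delta}+10\delta R\varepsilon\le m_{Z^c}+12\delta R\varepsilon .$$
Adding the two parts proves the lemma. ∎

**Lemma 8.** *There is an efficient policy with regret at most $\Gamma+8\delta R\varepsilon$.*

**Proof.** Run the optimal pair policies together. If one of them requests its challenger, play that challenger. If all request $a$, play $a$ and pass the observation to all of them. No pair policy runs out of plays before we do. If $a$ has been played $\sigma$ times and time remains, switch to the solver with $\delta'=g\delta^2$.

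Each mistake before the switch is of one of the following kinds.

- A play of $b$ outside $E_b$, or a play of $a$ on some $E_b$. These cost at most $\sum_bC_b$.
- A mistaken play of $b$ on $E_b$. Two challengers then beat $a$ outside $\mathcal L$, which has probability at most $\mathbb E[G^2;G<g]\le\delta\varepsilon$. These cost at most $\delta R\varepsilon$.
- A mistaken play of $a$ on $\mathcal L$. These cost at most $\mathbb E[\sigma;\mathcal L,A\ne a]$.
- A mistaken play of $a$ on $Z\setminus\mathcal L$. By (1), these cost at most $6\delta R\varepsilon$.

After the switch, one feasible continuation follows the policy defining $V_\sigma$, skips the plays whose observations we already hold, and stops at the horizon. It has enough plays to reach the horizon, and they are a subset of that policy's plays. So the optimal continuation costs at most $\mathbb EV_\sigma$ in expectation. The solver adds at most $g\delta^2R\Pr[\sigma<R]\le\delta R\varepsilon$. ∎

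The first two terms of $\Gamma$ can be computed exactly. Calling the same solver once for each state of $a$ at which $\sigma<R$ can occur gives $\mathbb EV_\sigma$ to within $\delta R\varepsilon$. Since $g$ is bounded below in terms of $\delta$, Lemmas 7 and 8 give the following.

**Corollary 9.** *If solvers with error $\delta R$ exist for all $\delta>0$, then so do solvers with error $\delta R\,\varepsilon(s)$.*

## 4. Many Arms: An Additive Approximation

In this section $T$ denotes the remaining horizon, and plays are counted from the current state. The *success rate* of a policy is the expected fraction of its plays that go to $A$. Let $S^*$ be the optimal success rate. We will estimate and attain $S^*$ to within $O(\delta)$.

We may assume that $T$ is divisible by any integer $k$ depending only on $\delta$. To see this, replace each play by $k$ plays of which only the last is informative, and multiply the horizon by $k$. An old policy gives a new one with the same success rate. Conversely, given a new policy, make an old play whenever it completes a group of $k$ plays of one arm. At the end, spend the unused plays on the most likely arm. This does not lower the success rate.

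### 4.1. Classes and Audits

Choose an integer $D$ with $(2+\ln D)/D\le\delta$. Put $\Lambda=1+\ln D$ and $\kappa=\delta/\Lambda$. For $1\le j\le D$, let $y_j$ be the least $y$ with $\Pr[M\le y]\ge j/D$.

Scores below $y_1$ form the *bad* class. Each point $y_j$ and each interval $(y_j,y_{j+1})$ is a *good* class. An arm is the *winner* if its class is good and strictly above the class of every other arm. Write $p_i$ for the posterior probability that arm $i$ is good. The next two lemmas are proved in Appendix A.

**Lemma 10.** *Initially $\sum_ip_i\le\Lambda$. A winner exists with probability at least $1-\delta$, and it is then $A$.*

**Lemma 11.** *Let each arm carry a value $x_i\in[0,B]$. Consider a bounded adaptive sequence of $N$ steps. Suppose each step changes one value, with conditional expected increase at most $\alpha\ge0$. Then the martingale part of $\sum_ix_i$ has second moment at most $2B\big(\mathbb E\sum_ix_i^{\rm start}+\alpha\,\mathbb EN\big)$.*

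Let $\eta\le\delta$ be the reciprocal of an integer, with $2D(\sqrt{2\eta\Lambda}+\eta\Lambda)\le\delta$. A *constant* will mean a quantity depending only on $\delta$ and $\eta$. The parameter $\gamma$ is also the reciprocal of an integer. It is chosen last, sufficiently small relative to the constants introduced below.

**Definition 12 (Audit).** *An arm is small as long as $p_i<\gamma$ and it has had fewer than $\gamma^2T$ plays. As soon as this fails, possibly at the start, the arm is audited.*

*The audit plays the arm until it has had $\eta T$ plays in all, with one exception. Before the arm's $k$-th play, for $\gamma^2T<k\le\eta T$, a coin stops the audit with probability $\min\{1,1/(\kappa Tp_i)\}$, using the current $p_i$.*

*After the audit the arm is big if it has had $\eta T$ plays or if $p_i\ge\eta$. Otherwise it is dead.*

**Lemma 13.** *The audits use at most $2\delta T$ plays in expectation. An arm that has not yet been audited becomes big with probability at most $2p_i/\eta$.*

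**Proof.** A coin toss can be followed by a play only if the current posterior exceeds $1/(\kappa T)$. At such a toss, the event that the audit stops and the arm is good has conditional probability exactly $1/(\kappa T)$. These events are disjoint and have total probability at most $p_i$. So the audit makes at most $\kappa Tp_i$ expected plays beyond the arm's first $\gamma^2T$.

Earlier plays belong to an audit only if the posterior reaches $\gamma$, which has probability at most $p_i/\gamma$. The total over all arms is thus at most $\Lambda(\kappa+\gamma)T\le2\delta T$.

By Markov's inequality, the audit reaches $\eta T$ plays with probability at most $\kappa p_i/(\eta-\gamma^2)\le p_i/\eta$. The posterior reaches $\eta$ with probability at most $p_i/\eta$. ∎

A *step* of a small arm is one play, followed by the audit if that play triggers it. For the rest of this section, $s$ denotes the state of a single arm. For small $s$ define:

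- $h(s)$, the probability that the next step makes the arm big;
- $P_0$, the law of the step conditioned on not making the arm big, with expectation $\mathbb E_0$;
- $w(s)$, twice the probability that repeated steps make the arm big.

Set $w=0$ on dead states. Writing $s'$ for the next state, we have $w(s)=2h(s)+(1-h(s))\,\mathbb E_0w(s')$. With Lemma 13 and $\beta=4\gamma/\eta\le1$, this gives
$$h(s)+\mathbb E_0w(s')\le w(s)\le 4p_i/\eta\le\beta.\tag{4}$$
Thus the expected number of big arms is at most $2\Lambda/\eta$, while the chance that any one small arm becomes big can be made as small as we wish.

For a good class $c$, let $x_c(s)$ be the posterior probability that the arm's class is at least $c$. Let
$$m_c(s)=\mathbb E[x_c(s');\ \text{the step makes the arm big}]\le h(s).$$

### 4.2. A Game with a Bounded Number of Rounds

Let $\tau=1/\lceil2\Lambda/(\delta\eta)\rceil$ and $K=7/\tau$. The game starts after the initial audits. It keeps a clock $t$, initially $0$. It also keeps a counter $z_c$ for each good class, initially the sum of $x_c$ over the arms that are not big. In each of $K$ rounds the player makes one of two moves.

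- **Batch.** Play one big arm $\tau T$ times, and add $\tau$ to $t$.
- **Sweep.** Adaptively make any number of steps on small arms, possibly none. A step from $s$ moves the arm according to $P_0$, adds $1/T$ to $t$, and subtracts $m_c(s)$ from each $z_c$. Independently, with probability $h(s)$, it *spawns* a new big arm, distributed as the result of a step conditioned on making the arm big. Spawns, and the steps that caused them, are disclosed only at the end of the round.

The player also sees the observations that make up each step, batch and disclosed spawn. If big arm $j$ has received $k_j$ batches at the end, put
$$Y=\sum_{j\text{ big}}\tau k_j\sum_{c\text{ good}}\Pr[j\text{ is in class }c,\text{ and the other big arms are below }c]\;e^{-z_c^+},$$
using the final posteriors. The *payoff* is $(Y-(t-1)^+)^+$. It lies in $[0,1]$, because $Y\le\min(t,7)$.

A strategy for the game can be executed on the real arms. When a real step makes an arm big, treat that arm as the spawn, and show the player a fresh draw from $P_0$. The game's small arm is from then on a *ghost*. We simulate it privately, together with anything it spawns. This reproduces the law of the game exactly.

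Ignore the horizon for the moment. Let $X$ be the number of batch plays on the real winner, divided by $T$. Let $\mathcal F$ be everything observed or simulated.

**Lemma 14.** *For every strategy, $\mathbb E\,\big|Y-\mathbb E[X\mid\mathcal F]\big|\le8\delta$.*

**Proof.** There are at most $2\Lambda/\eta$ ghosts in expectation. By (4), the expected sum of $h$ over all ghost steps is at most $2\Lambda\beta/\eta$. This bounds both the probability of a ghost spawn and the expected effect of ghosts on the counters. For small $\gamma$, ghosts therefore contribute at most $\delta$ to the error.

Apart from these effects, $\mathbb E[X\mid\mathcal F]$ is the formula for $Y$ with $e^{-z_c^+}$ replaced by $\prod_i(1-x_{i,c})$. Here $x_{i,c}$ is the value of $x_c$ for real arm $i$ if that arm is not big, and is $0$ otherwise.

We have $x_{i,c}\in[0,\eta]$, and a real step from $s$ lowers it by $m_c(s)$ in expectation. So $\sum_ix_{i,c}-z_c$ is the martingale part of $\sum_ix_{i,c}$. By Lemma 11, its expected absolute value is at most $\sqrt{2\eta\Lambda}$. Also,
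$$\Big|\prod_i(1-x_{i,c})-e^{-\sum_ix_{i,c}}\Big|\le\sum_ix_{i,c}^2,$$
which has expectation at most $\eta\Lambda$. There are at most $2D$ good classes, and the coefficients in $Y$ sum to at most $7$. By the choice of $\eta$, the remaining error is at most $7\delta$. ∎

Fix a deterministic optimal policy $\pi$. A *middle play* is the $k$-th play of an arm, for some $\gamma^2T<k\le\eta T$.

**Lemma 15.** *(a) Executing a strategy with expected payoff $v$ gives a policy with success rate at least $v-10\delta$.*

*(b) Suppose $\pi$ makes at most $\delta\kappa T$ middle plays in expectation. Then some strategy with at most $\tau T$ steps per sweep has expected payoff at least $S^*-14\delta$.*

**Proof.** (a) The execution makes at most $tT$ plays outside audits. Cut it off after $T$ plays, or pad it arbitrarily. Its number of successes plus the number of audit plays is at least $T(X-(t-1)^+)^+$. Apply Jensen's inequality given $\mathcal F$, and then Lemmas 13 and 14.

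(b) Draw the audit coins in advance. For an arm that would die, replace the part of its path after death by a *fake* continuation, drawn conditionally on the arm being bad. A strategy can generate this continuation itself.

For the analysis, take the fake continuation to be the real one whenever the arm is bad. This does not change the joint law of the classes and of what the strategy sees. The runs of $\pi$ on the real and modified tapes then agree, unless a coin stops the audit of a good arm just before a middle play that $\pi$ makes.

At a middle play with current posterior $p$, that event has conditional probability at most $p\cdot\min\{1,1/(\kappa Tp)\}\le1/(\kappa T)$. So the runs differ with probability at most $\delta$.

The strategy simulates $\pi$ on the modified tapes and stores all observations. It answers a request from storage or from a fake continuation when it can. A new request for a small arm causes a step. A new request for a big arm causes a batch.

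A sweep ends after $\tau T$ steps, or when a batch is requested, or when $\pi$ finishes. If the sweep turns out to contain spawns, the strategy discards the ghost data, stores the true observations of the spawning steps, and replays $\pi$ from the beginning. It never steps those ghosts again. Once $\pi$ has finished on valid data, all further sweeps are empty.

Let $N$ be the number of real big arms, so that $\tau\,\mathbb EN\le\delta$. At most $N$ sweeps contain spawns. The steps in all other sweeps correspond to distinct plays of $\pi$ on the modified tapes. Every batch is fully used, except possibly the last one of each arm. Hence $t\le1+2\tau N$.

We next count rounds. There are at most $1/\tau+N$ batches, $N$ sweeps with spawns, and $1/\tau$ full sweeps without spawns. Every other sweep precedes a batch or ends the simulation. The total is at most $3/\tau+3N+1$. This is at most $K$ unless $N>1/\tau$, which has probability at most $\delta$.

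Suppose the simulation finishes, the two runs agree, and a winner exists. Then all but at most $\eta T$ of the successes of $\pi$ are batch plays on the winner. Hence $\mathbb EX\ge S^*-3\delta-\eta$. The clock penalty is at most $2\delta$ in expectation, and Lemma 14 completes the proof. ∎

### 4.3. Solving the Game

Define the *size* of a position as
$$\Xi=1+\sum_{i\text{ small}}w(s_i)+\#\{\text{big arms}\}.$$
By (4), the size is a supermartingale under every strategy. Its initial expectation is at most $\bar\Xi=1+6\Lambda/\eta$. Put $\xi=\delta/((K+1)\bar\Xi)$. Unmarked norms below are $\ell_1$ norms.

For each $k\le K$, we will give every big arm a *$k$-type* from a finite set. We will also give every small state a vector $\phi_k(s)$ with $\|\phi_k(s)\|\le C_kw(s)$, and set $\phi_k=0$ on dead states. The *$k$-summary* of a position is $(t,z,\Phi_k,\nu_k)$, where $\Phi_k=\sum_i\phi_k(s_i)$ and $\nu_k$ counts the big arms of each $k$-type.

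**Lemma 16.** *There are such summaries, and functions $W_k$ of the $k$-summary with values in $[0,1]$, such that the following hold at every position.*

*(i) $W_0$ is within $\xi\Xi$ of the payoff.*

*(ii) For $k\ge1$, every batch, and every sweep of at most $T$ steps, satisfies $\mathbb E\,W_{k-1}(\text{next position})\le W_k+\xi\Xi$.*

*(iii) For $k\ge1$, some move satisfies $\mathbb E\,W_{k-1}(\text{next position})\ge W_k-\xi\Xi$.*

*Each $W_k$ is nonincreasing in $t$ and is $L_k$-Lipschitz in $(t,z,\Phi_k)$. The sets of types, the dimensions, the numbers $C_k,L_k$ and the functions $W_k$ depend only on $\delta$ and $\eta$.*

**Proof.** The $0$-type of a big arm records its number of batches, capped at $K$, and its class distribution, rounded to a finite net within total variation distance $\xi/7$. The vector $\phi_0$ is empty. Let $W_0$ be the payoff computed from the rounded data, clipped to $[0,1]$. Since $Y$ is the expectation of a $[0,7]$-valued function of independent classes, (i) holds.

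Now suppose that level $k-1$ has been constructed.

*Batches.* The $k$-type of an arm consists of its $(k-1)$-type and the law of its $(k-1)$-type after one batch, rounded to within $\xi$ in total variation. For each $k$-type present, use the rounded law to compute the expectation of $W_{k-1}$ after a batch. Call this the *batch value*. It is correct to within $\xi$.

*The outcome of a sweep.* Describe a sweep by $U=(U_0,U_1,U_2,U_3)$, where

- $U_0$ is the number of steps divided by $T$;
- $U_1$ is the sum over the steps of the vectors $(m_c(s))_c$;
- $U_2$ is the sum over the steps of the spawn probabilities, split by $(k-1)$-type;
- $U_3$ is the final value of $\Phi_{k-1}$.

The vector $U$ is a sum of contributions $U^i$ from the individual arms. Let $H_i$ be the sum of $h$ over the steps of arm $i$, and put $C=2D+1+C_{k-1}$. Then
$$\|(U_1^i,U_2^i,U_3^i)\|\le C\big(H_i+w(s_i^{\rm end})\big),\qquad\mathbb E\big[H_i+w(s_i^{\rm end})\big]\le w(s_i).\tag{5}$$

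Given the steps, the spawns are independent, and each has probability at most $\beta$. By Le Cam's inequality, the expectation of $W_{k-1}$ after the sweep is within $\beta\Xi$ of $\mathbb E\,\Psi(U)$, where
$$\Psi(u)=\mathbb E\,W_{k-1}\big(t+u_0,\ z-u_1,\ u_3,\ \nu_{k-1}+\mathrm{Poisson}(u_2^+)\big).$$
The function $\Psi$ is nonincreasing in $u_0$. It is Lipschitz with constant $L=L_{k-1}+1$.

*Single-arm problems.* Call a sweep *decoupled* if each arm follows its own independent randomized stopping rule. Let $\mathcal P$ be the set of vectors $\mathbb EU+(r,0,0,0)$, over decoupled sweeps and $r\ge0$. This set is a polyhedron. It is described by a linear program in the probabilities of stepping and stopping at each state.

For $\|\lambda\|_\infty\le1$ with $\lambda_0\le0$, let $v_\lambda(s)$ be the maximum of $\mathbb E[\lambda\cdot U^i]$ over stopping rules for one arm started at $s$. By (5) and the option of stopping at once, $|v_\lambda(s)|\le Cw(s)$. Convex duality gives
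$$\operatorname{dist}(u,\mathcal P)=\max_\lambda\Big(\lambda\cdot u-\sum_iv_\lambda(s_i)\Big).$$
Let $d(u)\ge0$ be the same maximum restricted to a grid of mesh $\zeta$. Here $1/\zeta$ is an integer constant, fixed below. Round every coordinate of $\lambda$ down, and use $U_0\ge0$ and (5). This gives
$$d(u)\le\operatorname{dist}(u,\mathcal P)\le d(u)+\zeta(\|u\|+C\,\Xi).\tag{6}$$

Let $\phi_k(s)$ list $\phi_{k-1}(s)$ and the values $v_\lambda(s)$ at all grid points. Then $d$ is determined by $\Phi_k$. Define $W_k$ as the largest of $0$, the batch values, and
$$\sup_{u:\ 0\le u_0\le1}\big(\Psi(u)-L\,d(u)\big).\tag{7}$$
The required range, monotonicity and Lipschitz property follow from those of $W_{k-1}$. The function $W_k$ does not involve $\gamma$.

*Proof of (ii).* Only sweeps remain to be checked. By (7), $\Psi(U)\le W_k+L\,d(U)$. The Bellman inequalities for $v_\lambda$ show that $\lambda\cdot U-\sum_iv_\lambda(s_i)$ is at most the martingale part of $\sum_iv_\lambda$ over the sweep.

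Write $v_\lambda=(v_\lambda+Cw)-Cw$. Both $v_\lambda+Cw$ and $Cw$ lie in $[0,2C\beta]$. By the Bellman inequality and (4), each increases by at most $1/T$ per step in expectation. Lemma 11 therefore bounds the expected absolute value of the martingale part by $O(C\sqrt{\beta\Xi})$.

Summing over the grid, $\mathbb E\,d(U)$ is at most a constant times $\sqrt\beta\,\Xi$. This gives (ii) for small $\gamma$.

*Proof of (iii).* If a batch value attains $W_k$, play that batch. Otherwise $W_k$ equals (7), since the empty sweep shows that (7) is nonnegative. Choose $u$ whose value is within $\xi/4$ of the supremum. Then $d(u)\le2$.

The grid contains both signs of every coordinate direction other than the $0$-th. Hence $\|u\|\le C'\Xi$, for a constant $C'$ that does not depend on $\zeta$. Fix $\zeta$ so that $L\zeta(C+C')\le\xi/4$.

By (6), the point of $\mathcal P$ nearest to $u$ has $\Psi$-value at least $W_k-\xi\Xi/2$. Dropping its term $r$ does not decrease $\Psi$. We obtain a decoupled sweep with
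$$\Psi(\mathbb EU)\ge W_k-\xi\Xi/2,\qquad\mathbb EU_0\le4\Xi.$$

In this sweep the $U^i$ are independent. Since $U_0^i\le\gamma^2$, the variance of $U_0$ is at most $4\gamma^2\Xi$. By (4), the expected remaining sum of $h$ is at most $\beta$ from every state, so $\mathbb EH_i^2\le2\beta w(s_i)$. Also $\mathbb E\,w(s_i^{\rm end})^2\le\beta w(s_i)$. By (5), every other coordinate of $U$ therefore has variance at most $6C^2\beta\Xi$.

For small $\gamma$, the error $L\,\mathbb E\|U-\mathbb EU\|+\beta\Xi$ is thus at most $\xi\Xi/4$. This proves (iii), with a margin of $\xi/4$ for numerical error. ∎

### 4.4. Choosing the Scale

Let $\widehat W(\eta)$ be the expectation of $W_K$ at the start of the game. Sum Lemma 16 over the rounds. Every strategy with at most $T$ steps per sweep has expected payoff at most $\widehat W(\eta)+\delta$. The strategy given by (iii) has expected payoff at least $\widehat W(\eta)-\delta$.

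**Running time.** The laws of steps and batches, the types, and the values $v_\lambda$ come from dynamic programs on single chains. The nearest point of $\mathcal P$ and its stopping rules come from a linear program.

The functions $W_k$ do not depend on the instance. On summaries of norm at most $B$, they and their near-maximizers can be computed to any constant accuracy, in time depending only on $\delta,\eta,B$. It suffices to use grid search and to truncate the Poisson sums.

Under the strategy of (iii), the expected norm of the summary is bounded by a constant in each round. We let the strategy give up if the norm exceeds a sufficiently large constant $B$. By Markov's inequality, this loses at most $\delta$.

Finally, at most $\Lambda/\gamma$ arms are audited at the start. Each affects the summary through a type, or through its values $x_c$ if it dies. Rounding these values and enumerating the outcomes gives $\widehat W(\eta)$ to within $\delta$.

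**Theorem 17.** *For every $\delta>0$ there is a solver with error $\delta R$.*

**Proof.** Start from any $\eta_1$ allowed in Section 4.1. Let $\gamma_j$ be the value of $\gamma$ chosen for $\eta_j$, and put $\eta_{j+1}=\gamma_j^2$. Do this for $j\le\lceil1/(\delta\kappa)\rceil$. All these numbers depend only on $\delta$.

For every $j$, Lemma 15(a) gives an efficient policy with success rate at least $\widehat W(\eta_j)-12\delta$. In particular, $\widehat W(\eta_j)\le S^*+12\delta$.

The ranges $(\eta_{j+1}T,\eta_jT]$ are disjoint, and $\pi$ makes $T$ plays. So for some $j$ it makes at most $\delta\kappa T$ middle plays in expectation. For this $j$, Lemma 15(b) gives $\widehat W(\eta_j)\ge S^*-15\delta$.

Choose the $j$ with the largest computed value. That value and the success rate of its policy are both within $O(\delta)$ of $S^*$. Regret is $T$ times one minus the success rate, so rescaling $\delta$ completes the proof. ∎

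Theorem 2 now follows from Theorem 17, Corollary 9 and Lemma 6.

## 5. Conclusion

For explicitly given independent arms, stochastic regret can be approximated efficiently to within any fixed factor greater than one. The large dependence on $\delta$ comes mainly from the nested summaries and the choice of scale in Section 4. We do not know whether a running time polynomial in $1/\delta$ is possible. For policies that are not told the horizon, Proposition 3 and the theorem of Sellke and Valiant place the best factor between $e/(e-1)$ and $2$, and we leave its value open.

## Appendix A. Omitted Proofs

### A.1. Proof of Lemma 10

We have $\sum_i\Pr[\theta_i>y_1]\le-\ln\Pr[M\le y_1]\le\ln D$. Only one arm can take the value $y_1$, so $\sum_ip_i\le\Lambda$.

A winner is clearly $A$. If there is no winner, then either $M<y_1$, or $M$ and a second score lie in the same interval $J=(y_j,y_{j+1})$. The first event has probability at most $1/D$.

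For a nonempty interval $J$, we have $\Pr[M\in J]\le1/D$ and $\Pr[M<y_{j+1}]\ge j/D$. Conditioned on $M<y_{j+1}$, the scores are independent. So the second event, for this $J$, has probability at most
$$\frac{\Pr[M\in J]^2}{\Pr[M<y_{j+1}]}\le\frac1{Dj}.$$
The total is at most $(2+\ln D)/D\le\delta$. ∎

### A.2. Proof of Lemma 11

Suppose a step changes $x$ to $x'$. Conditionally on the past, let $d=x-\mathbb Ex'\ge-\alpha$. Then
$$\operatorname{Var}(x')=\mathbb Ex'^2-(x-d)^2\le\mathbb Ex'^2-x^2+2B(d+\alpha).$$
Let $S_0$ and $S_1$ be the expectations of $\sum_ix_i$ at the start and at the end. Summing over the steps bounds the second moment by
$$BS_1+2B(S_0-S_1+\alpha\,\mathbb EN)\le2B(S_0+\alpha\,\mathbb EN).\qquad∎$$

### A.3. Proof of Proposition 3

Arm $a$ has score $0$ and reveals nothing. Arm $b$ has score $1$ with probability $p<1/2$, and score $-1$ otherwise. Its $N$-th play reveals the score, and its earlier plays reveal nothing.

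Let $B$ be an integer, and let $J$ be geometric on $\{1,2,\dots\}$ with mean $B$. For every $x\in\{0,1,\dots,\infty\}$,
$$\mathbb E\big[\min(J,x)+B\,\mathbf 1\{x<J\}\big]=B,\qquad\mathbb E\min(J,B)=B\big(1-(1-1/B)^B\big).\tag{8}$$

(a) Take $T>2B$, $p=B/T$ and $N=J$. Fix the policy's random bits, and let $x$ be the number of times it plays $b$ if nothing is revealed. This number does not depend on $N$. The regret is at least
$$(1-2p)\big(\min(N,x)+B\,\mathbf 1\{x<N\}\big),$$
while $OPT\le\min(N,B)$. By (8), for some $N$ the ratio is at least $(1-2p)/(1-(1-1/B)^B)$. Let $T\to\infty$ and then $B\to\infty$.

(b) Take $N=1$, $p=1/B$ and $T=J$. Let $x$ be the number of plays before the first play of $b$. This number does not depend on $T$. The regret is at least
$$p(1-p)\big(\min(T,x)+B\,\mathbf 1\{x<T\}\big),$$
while $OPT\le p\min(T,B)$. Apply (8) and let $B\to\infty$. ∎
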